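# Parameter estimation in large planar sensor networks with faulty transducers: the accuracy of distributed EM after $k$ rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate distributed Expectation-Maximization (EM) is after $k$ communication rounds, when each sensor holds one possibly faulty measurement and the network is too large to have mixed. The regressors are Gaussian. The $N\to\infty$ nodes lie on a grid or at random on the unit torus, with Metropolis weights and mean degree $n$ above a fixed power of $\log N$. The number of rounds $k\le N$ grows faster than every power of $n$. Let $\mu$ be the smallest fraction of Fisher information that survives when the faults are unobserved.

Consider diffusion-averaging distributed EM (DA-DEM) with stepsize asymptotic to $\rho/k$, started in the basin of the true parameter. If $\rho\mu>1/2$, its error before mixing is an explicit multiple of $1/(nk)$, and this threshold is sharp. No network-independent stepsize sequence in $[0,1]$ beats the infimum of these constants at all times and from all nearby starts. The infimum is at least twice Catalan's constant.

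We then add a momentum term that leaves the message size unchanged. If $\rho\mu>1$, the error from the same starts has order $1/\min\{nk^2,N\}$, that of the Cramér–Rao bound for all measurements within $k$ hops. We find its constant while $k$ is small compared with the network diameter, and prove centralized efficiency once $k$ is large compared with the diameter. A one-round initialization meets the basin condition at every signal-to-noise ratio.

*Keywords:* Consensus averaging, distributed estimation, expectation-maximization, momentum, stepsize design, wireless sensor networks.

## 1. Introduction

A wireless sensor network pays for each round of communication, and a large network may have to report its estimates long before the nodes agree. The accuracy available after a given number of rounds is therefore as relevant as the limit of the iteration. This is particularly so when some transducers have failed, since the nodes must then learn which measurements to trust while they are averaging them.

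Silva Pereira, López-Valcarce and Pagès-Zamora [1] proposed DA-DEM, a distributed version of the EM algorithm [2], for sensors that may report only noise. Each node has a single measurement and transmits once per iteration. A stepsize $\rho/(k+\rho-1)$ moves the network gradually from reclassifying the data to averaging it. On a fixed network they prove consensus and local convergence for every $\rho>0$. Their simulations show that $\rho$ nevertheless has a strong effect on the error curves. This suggests the question studied here: *how many measurements is a node's estimate worth after $k$ rounds, and how many could it be worth with messages of the same size?*

Andrade, Figueiredo and Xavier [3] obtained local linear convergence for the same model with a different recursion, again on a fixed network. For Gaussian mixtures, [4] runs accelerated consensus inside EM, tuned with spectral information on the graph, and [5] uses a momentum parameter to control the bias due to heterogeneous data. Optimal decentralized methods for strongly convex problems are tuned with the spectral gap [6]. Averaging before mixing is studied in [7] for gradient methods that draw fresh samples at every step.

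The closest results concern linear averaging. Berthier, Bach and Gaillard [8] showed that second-order gossip reduces the squared error in dimension two from order $1/k$ to order $1/k^2$. Berthier and Li [9] identified its scaling limit as a damped wave equation and found the exact constant on lattices. These results take the quantities being averaged as fixed. In distributed EM they are recomputed at every round from the same measurement, and the map applied by a single node need not be a contraction.

We answer the question for large planar networks of mean degree $n$, under Assumptions 1 and 2 below.

- With $\rho$ above an explicit threshold, a DA-DEM estimate is worth an explicit multiple of $nk$ measurements (Theorem 1).
- Among network-independent stepsize sequences in $[0,1]$, the family of [1] approaches the best constant that can be maintained at all times from all nearby starts. The loss relative to plain consensus is then a factor of at least $2\mathsf G\approx1.83$, where $\mathsf G$ is Catalan's constant (Theorem 2).
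- With $\rho$ above twice the threshold, a momentum version is worth a constant fraction of the roughly $\min\{nk^2,N\}$ measurements that can reach a node (Theorem 3). It uses no knowledge of the network size, the spectral gap or the stopping time.

The ingredients of the new recursion are known. It combines Nesterov's momentum [10], the $1/k$ friction of [8, 9] and the input differencing of dynamic consensus [11]. Its summed form resembles the accelerated primal-dual method of [12] for convex problems. Our contribution is the sharp statistical analysis of the nonlinear recursions, together with the lower bound over all stepsizes.

Sec. 2 states the problem and Sec. 3 describes the centralized EM map. Sec. 4 presents the two distributed estimators, which are analyzed in Sec. 5. Sec. 6 discusses the choice of $\rho$, and Sec. 7 concludes. Proofs are in the appendices.

*Notation:* Limits are taken as $N\to\infty$. The constants $c,C>0$ may depend on the model, the start and the stepsizes, but not on the network or the iteration. We write $\mathcal L$ for a power of $\log N$ with an absolute exponent, which may change between lines, and $a\lesssim b$ for $a\le\mathcal Lb$. An array $z=(z_i)$ has one vector per node, and $\|z\|_\infty=\max_i|z_i|$. Matrices of size $N$ act on the node index, and a single vector is identified with a constant array. The operator vec stacks the upper triangle of a symmetric matrix.

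## 2. Problem statement

Node $i$ holds $Z_i=(h_i,y_i)$, where
$$y_i=a_ih_i^Tx+w_i,\qquad i=1,\dots,N. \tag{1}$$
The variables $h_i\sim\mathcal N(0,I_L)$, $w_i\sim\mathcal N(0,\sigma^2)$ and $a_i\sim\mathrm{Bernoulli}(p)$ are independent of each other and of the network. The $a_i$ are unobserved. The unknown parameter $\theta=(x,\sigma^2,p)$ is fixed, with $x\ne0$, $\sigma^2>0$ and $0<p<1$.

The nodes lie on the unit torus, either on a square grid or independently and uniformly. Two nodes are neighbors if their distance is at most $r$. We use the Metropolis matrix $W$ [13]: $W_{il}=1/(1+\max\{d_i,d_l\})$ for neighbors with degrees $d_i,d_l$, the other off-diagonal entries vanish, and each row sums to one. The mean degree is asymptotic to
$$n=\pi Nr^2 .$$
The diameter has order $1/r$, and consensus mixes in a time of order $1/r^2$.

**Assumption 1.** *We have $n\ge(\log N)^{c_*}$, where $c_*$ is a sufficiently large absolute constant. The number of rounds $k=k_N$ satisfies $k\le N$ and $\log k/\log n\to\infty$.*

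In particular $r\to0$, and both $n$ and $\mathcal L$ are $k^{o(1)}$.

Let $\mathcal I$ be the Fisher information of one $Z_i$, and let $\hat\theta_{i,k}$ be the estimate at node $i$ after $k$ rounds. We study
$$M_k=\frac1N\sum_{i=1}^N(\hat\theta_{i,k}-\theta)(\hat\theta_{i,k}-\theta)^T,\qquad R_k=\frac{\operatorname{tr}(\mathcal IM_k)}{L+2}. \tag{2}$$
The trace of the leading $L\times L$ block of $M_k$, divided by $\|x\|^2$, is the normalized squared error considered in [1]. An efficient estimator needs $1/R_k$ measurements to reach risk $R_k$.

There are two natural benchmarks. An oracle could give each node $\theta$ plus $\mathcal I^{-1}$ times its score, and then run $k$ rounds of plain consensus. Before mixing, the expected risk would be
$$N^{-1}\operatorname{tr}W^{2k}\sim\frac1{nk} \tag{3}$$
by Lemma 2 in Appendix B.

Second, under any algorithm $\hat\theta_{i,k}$ depends only on measurements within distance $kr$. The Cramér–Rao bound for unbiased estimates therefore gives
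$$\mathbb ER_k\ge\frac{1-o(1)}{\min\{nk^2,N\}}. \tag{4}$$
The local asymptotic minimax theorem [14, Ch. 8] gives the corresponding bound without unbiasedness.

## 3. The centralized EM map

The complete-data statistic has $P=L(L+3)/2+2$ entries:
$$T(Z,a)=\big(y^2,\ a,\ ayh,\ a\operatorname{vec}(hh^T)\big).$$
The posterior probability that a transducer works is $\varphi(Z,\theta)=1/(1+e^{-\Lambda})$, where
$$\Lambda=\log\frac p{1-p}+\frac{y^2-(y-h^Tx)^2}{2\sigma^2}.$$

Write a state as $\phi=(\phi^y,\phi^a,\psi,\operatorname{vec}\Gamma)$. Let $\mathcal D$ be the open convex set on which $0<\phi^a<1$ and $\begin{bmatrix}\phi^y&\psi^T\\ \psi&\Gamma\end{bmatrix}$ is positive definite. The large-sample E-step and the M-step are
$$g_1(\theta')=\mathbb E\,T(Z,\varphi(Z,\theta')),\qquad g_2(\phi)=\big(\Gamma^{-1}\psi,\ \phi^y-\psi^T\Gamma^{-1}\psi,\ \phi^a\big).$$
A node in state $\phi$ contributes $f(Z,\phi)=T(Z,\varphi(Z,g_2(\phi)))$. The mean of this contribution is $g(\phi)$, where $g=g_1\circ g_2$. The map $g$ is smooth, sends $\mathcal D$ into itself, and fixes $\chi_\star=\mathbb E\,T(Z,a)$, at which $g_2(\chi_\star)=\theta$.

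Let $\mathcal I_c$ be the Fisher information of $(Z,a)$. Choose generalized eigenpairs
$$\mathcal Iv_j=\mu_j\mathcal I_cv_j,\qquad v_j^T\mathcal Iv_l=\delta_{jl},\qquad \mu=\mu_1\le\dots\le\mu_{L+2}.$$
Then $\mathcal I^{-1}=\sum_jv_jv_j^T$. Let $\varepsilon_{ij}$ be the inner product of $v_j$ with the score of $Z_i$. These variables are centered and orthonormal. Put $\xi_i=f(Z_i,\chi_\star)-\chi_\star$.

For stepsizes $\alpha_k\in[0,1]$ and $\chi_1\in\mathcal D$, define
$$\chi_k=(1-\alpha_k)\chi_{k-1}+\alpha_kg(\chi_{k-1}),\qquad \Pi_k(\kappa)=\prod_{t=2}^k(1-\kappa\alpha_t),\qquad \Pi_k=\Pi_k(\mu). \tag{5}$$

**Lemma 1.**

*(a) All $\mu_j$ lie in $(0,1)$, and $\mu\to1$ as $\|x\|/\sigma\to\infty$ with $p$ and $L$ fixed.*

*(b) The matrix $A=I-Dg(\chi_\star)$ is diagonalizable, with eigenvalues in $\{\mu_1,\dots,\mu_{L+2},1\}$. With $D_2=Dg_2(\chi_\star)$,*
$$D_2A=\mathcal I_c^{-1}\mathcal ID_2,\qquad D_2\xi_i=\sum_j\mu_j\varepsilon_{ij}v_j .$$

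*(c) Suppose that $\chi_k\to\chi_\star$, or that $\chi_1$ is close enough to $\chi_\star$. Then the $\chi_k$ lie in a compact subset of $\mathcal D$ and*
$$|\chi_k-\chi_\star|\le C\Pi_k. \tag{6}$$
*There is $\delta_0>0$, independent of the stepsizes, such that this applies to $\chi_1=g_1(\theta+\delta v_1)$ for $0<\delta\le\delta_0$. For these starts, also $|g_2(\chi_k)-\theta|\ge c\Pi_k$.*

The Jacobian formula behind (b) is the missing-information principle [2], used for this model in [3].

## 4. Two distributed EM estimators

In both schemes node $i$ keeps a state $\phi_{i,k}$, computes $f_{i,k}=f(Z_i,\phi_{i,k-1})$, and reports $\hat\theta_{i,k}=g_2(\phi_{i,k})$. DA-DEM [1] is
$$\phi_k=W\big[(1-\alpha_k)\phi_{k-1}+\alpha_kf_k\big],\qquad k\ge2, \tag{7}$$
and the stepsize proposed there is
$$\alpha_k=\rho/c_k,\qquad c_k=k+\rho-1. \tag{8}$$

Our modification, *momentum distributed EM* (M-DEM), uses (7)–(8) for $k=2$ and then
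$$\phi_k=W\Big[\phi_{k-1}+\frac{k-2}{c_k}(\phi_{k-1}-\phi_{k-2})+\frac\rho{c_k}(f_k-f_{k-1})\Big],\qquad k\ge3. \tag{9}$$
Each node broadcasts its entry of the bracket. It thus sends $P$ numbers per round, as before, and stores two more vectors. Taking differences in $k$ shows that M-DEM is equivalent to
$$\phi_k=W\big[(1-\alpha_k)\phi_{k-1}+\alpha_kf_k\big]-\frac1{c_k}(I-W)\sum_{t=2}^{k-1}c_t\phi_t,\qquad k\ge2. \tag{10}$$
The added term vanishes on constant arrays, so both schemes have the large-sample trajectory (5).

We consider three ways of using the first round.

- **(S1)** The initialization of [1], which amounts to $\phi_1=W\,T(Z,1/(1+e^{-1}))$.
- **(S2)** A common guess $\theta_0$, with $\phi_1=W\,T(Z,\varphi(Z,\theta_0))$.
- **(S3)** A moment start. Each node obtains the $W$-averages $m_0,m_1,m_2$ of $y^2$, $yh$ and $y^2hh^T$, and sets
$$\tilde x=\frac{(m_2-m_0I)m_1}{2\|m_1\|^2},\qquad \tilde p=\frac{\|m_1\|}{\|\tilde x\|},\qquad \phi_{i,1}=(m_0,\tilde p,m_1,\tilde p\operatorname{vec}I).$$

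In each case, let $\chi_1$ be the state obtained on replacing the averages by expectations.

**Assumption 2.** *The sequence (5), with stepsize (8), converges to $\chi_\star$.*

We have $\mathbb Em_1=px$ and $\mathbb E(m_2-m_0I)=2pxx^T$. Hence (S3) gives $\chi_1=\chi_\star$, and Assumption 2 holds for every $\theta$ and $\rho$. By Lemma 1(c), it also holds for (S2) when $\theta_0$ is near $\theta$. For (S1) we have not proved it, and it remains a hypothesis on a deterministic recursion.

## 5. Transient analysis

Under the hypotheses of each theorem, all states up to round $k$ lie in $\mathcal D$ with probability tending to one, so the estimates are defined. For $\beta>0$ put
$$C_D(\beta)=2\beta^2\int_0^1\!\!\int_0^1\frac{(uu')^{\beta-1}}{2-u-u'}\,du\,du'. \tag{11}$$
This is the mean of $2/(2-u-u')$ when $u,u'$ are independent with distribution function $u^\beta$. It is continuous and increasing in $\beta$.

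**Theorem 1.** *Consider DA-DEM with stepsize (8), under Assumption 1 and with $kr^2\to0$.*

*(a) If $\rho\mu>1/2$ and Assumption 2 holds, then, in probability,*
$$nk\,M_k\to\sum_jC_D(\rho\mu_j)\,v_jv_j^T .$$

*(b) If $\rho\mu\le1/2$ and the start is (S2) with $\theta_0=\theta+\delta v_1$, $0<\delta\le\delta_0$, then $c\le k^{2\rho\mu}R_k\le C$ with probability tending to one. In particular $nkR_k\to\infty$.*

A small $\rho$ forgets the start too slowly, whereas a large $\rho$ favors recent contributions, which have had little time to spread. The best constant is approached as $\rho\downarrow1/(2\mu)$. It is
$$C^\star=\frac1{L+2}\sum_jC_D\Big(\frac{\mu_j}{2\mu}\Big)\ \ge\ C_D(1/2)=2\mathsf G, \tag{12}$$
where $\mathsf G=\sum_{m\ge0}(-1)^m(2m+1)^{-2}$. To evaluate $C_D(1/2)$, substitute $u=a^2$ and $u'=b^2$ and use polar coordinates:
$$\tfrac12C_D(1/2)=\int_0^1\!\!\int_0^1\frac{da\,db}{2-a^2-b^2}=\int_0^{\pi/4}\log\frac{2\cos^2t}{\cos2t}\,dt=\mathsf G .$$
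The last step uses $\int_0^{\pi/4}\log\cos t\,dt=\mathsf G/2-\frac\pi4\log2$ and $\int_0^{\pi/4}\log\cos2t\,dt=-\frac\pi4\log2$.

One might hope to improve on $C^\star$ with another decay rate, or with bursts of EM steps separated by pure consensus. No such design does so at all times.

**Theorem 2.** *Let $\alpha_k\in[0,1]$ be any sequence that does not depend on the network; it may depend on $\theta$. Start DA-DEM by (S2) with $\theta_0=\theta+\delta v_1$, $0<\delta\le\delta_0$. For every $\epsilon>0$ there is an infinite set $\mathcal K$ of integers, independent of the network, with the following property. If Assumption 1 holds, $kr^2\to0$ and $k\in\mathcal K$, then*
$$\Pr\{nkR_k\ge(1-\epsilon)C^\star\}\to1 .$$

The hypotheses can be met along any infinite set $\mathcal K$, for example with $N=k^2$ and $n$ a power of $\log N$.

Even the benchmark (3) is far from the bound (4). Momentum closes this gap up to a constant.

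**Theorem 3.** *Consider M-DEM with $\rho\mu>1$, under Assumptions 1 and 2. Then*
$$R_k=O_P\big(1/\min\{nk^2,N\}\big).$$

*(a) If $kr\to0$, then, in probability,*
$$nk^2M_k\to\sum_jC_M(\rho\mu_j)\,v_jv_j^T,\qquad C_M(\beta)=\frac{2\beta^2}{\beta-1}.$$

*(b) If $kr\to\infty$, then*
$$\frac1N\sum_i|\hat\theta_{i,k}-\theta_N^{\rm eff}|^2=o_P(1/N),\qquad \theta_N^{\rm eff}=\theta+\frac1N\sum_{i,j}\varepsilon_{ij}v_j .$$

Here $\theta_N^{\rm eff}$ is the first-order expansion of an efficient centralized estimator. Thus M-DEM is efficient once $k$ exceeds the diameter by any diverging factor. By Theorem 1, the error of DA-DEM stays far above $1/N$ as long as $k$ is small compared with the square of the diameter.

## 6. Effect of the parameter $\rho$

The thresholds $1/(2\mu)$ and $1/\mu$ depend on the measurement model and not on the network. A lower bound on $\mu$ therefore suffices to choose $\rho$. At high signal-to-noise ratio all $\mu_j$ approach one, and the limiting constants give Table 1.

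*Table 1: Equivalent number of measurements $1/R_k$ for $k\ll1/r$, letting first $N$ and then $\|x\|/\sigma$ grow.*

| Scheme | $1/R_k$ |
|---|---|
| DA-DEM, $\rho=1$ | $nk/(4\log2)\approx0.36\,nk$ |
| DA-DEM, $\rho\downarrow1/(2\mu)$ | $nk/(2\mathsf G)\approx0.55\,nk$ |
| Oracle with plain consensus | $nk$ |
| M-DEM, $\rho=2$ | $nk^2/8$ |
| Bound (4) | $nk^2$ |

The minimum of $C_M$ is flat: $C_M(2)=8$, while $C_M(3/2)=C_M(3)=9$.

The trade-off in Theorem 1 agrees qualitatively with the simulations of [1]. Those use 100 nodes, and our asymptotic results make no quantitative prediction at that size.

## 7. Conclusion

On the large planar networks of Assumption 1, and from a start in the basin of the true parameter, suitably tuned DA-DEM gains equivalent measurements at a linear rate. Its original stepsize family approaches the best constant that a network-independent schedule can maintain. A momentum term makes the growth quadratic with the same message size, which is the best possible order.

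We have not optimized the exponent $c_*$. Networks of bounded degree, boundary effects and the basin condition for (S1) are not covered.

## Appendix A. Proof of Lemma 1

The complete-data score is $a\nabla\Lambda$ plus a polynomial in $y$. Its conditional mean given $Z$ is the score of $Z$. Hence
$$\mathcal I_c-\mathcal I=\mathbb E[\varphi(1-\varphi)\nabla\Lambda\nabla\Lambda^T]. \tag{A.1}$$
For $v=(v_x,v_\sigma,v_p)$,
$$v^T\nabla\Lambda=\frac{(y-h^Tx)h^Tv_x}{\sigma^2}-\frac{v_\sigma h^Tx\,(y-h^Tx/2)}{\sigma^4}+\frac{v_p}{p(1-p)} .$$
If this polynomial vanishes identically, comparing coefficients gives $v_p=0$, then $v_x=v_\sigma x/\sigma^2$, and finally $v_\sigma=0$. So (A.1) is positive definite.

Since $\varphi$ is not a rational function, $\varphi\,v^T\nabla\Lambda$ is a polynomial only if $v=0$. So $\mathcal I$ is positive definite too, and $0<\mu_j<1$.

For the limit in (a), rescale to $\sigma=1$. The product of $\varphi(1-\varphi)$ and the conditional density of $y$ is at most $C\exp(-[y^2+(y-h^Tx)^2]/4)$. Thus (A.1) has norm at most $C\,\mathbb E[(1+\|h\|^2)e^{-(h^Tx)^2/16}]$, with $C$ independent of $x$. This tends to zero, while $\mathcal I_c$ does not depend on $x$.

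For (b), the complete-data log-likelihood $\ell_c(\phi,\theta')$ is affine in $\phi$ and is maximized at $\theta'=g_2(\phi)$. Implicit differentiation gives
$$D_2(\phi-\chi_\star)=\mathcal I_c^{-1}\nabla_\theta\ell_c(\phi,\theta).$$
Taking $\phi=f(Z_i,\chi_\star)$ and using $\mathcal I_c^{-1}=\sum_j\mu_jv_jv_j^T$ gives the formula for $D_2\xi_i$. Taking $\phi=g_1(\theta')$ and differentiating gives, by (A.1),
$$D_2D_1=I-\mathcal I_c^{-1}\mathcal I,\qquad D_1=Dg_1(\theta).$$
This matrix is invertible, so $\mathbb R^P=\operatorname{ran}D_1\oplus\ker D_2$. The matrix $A=I-D_1D_2$ is the identity on $\ker D_2$, and $AD_1v_j=\mu_jD_1v_j$. This proves (b). From now on, $\mathbb R^P$ carries a Euclidean norm in which $A$ is symmetric.

For (c), put $\gamma_k=\chi_k-\chi_\star$. Near zero,
$$\gamma_k=(I-\alpha_kA)\gamma_{k-1}+O(\alpha_k|\gamma_{k-1}|^2).$$
Once $|\gamma_k|$ is small, it contracts by $1-\mu\alpha_k/2$ at each step, so $\sum_k\alpha_k|\gamma_{k-1}|<\infty$. The inequality $|\gamma_k|\le(1-\mu\alpha_k)(1+C\alpha_k|\gamma_{k-1}|)|\gamma_{k-1}|$ then gives (6).

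For the special start, $\gamma_1=\delta D_1v_1+O(\delta^2)$ and $|\gamma_k|\le C\delta\Pi_k$, uniformly in the stepsizes. Since $\sum_t\alpha_t\Pi_{t-1}\le1/\mu$, the quadratic terms contribute $O(\delta^2\Pi_k)$ in total. Therefore
$$g_2(\chi_k)-\theta=\Pi_k\big[(1-\mu)\delta v_1+O(\delta^2)\big].\qquad∎$$

## Appendix B. The weight matrix

Let $q_t=N^{-1}\operatorname{tr}W^t$. Let $F_i(s)$ be the $i$th diagonal entry of the spectral projector of $W$ for $[1-s,1]$, and let $F=N^{-1}\sum_iF_i$.

**Lemma 2.** *With probability tending to one, the following hold.*

*(a) Every disc of radius $tr$, $t\ge1$, contains at most $(1+o(1))nt^2$ nodes. Neighbors have $W_{il}=(1+o(1))/n$. Also $W_{ii}\lesssim n^{-1/2}$ and $(W^2)_{ii}\lesssim1/n$.*

*(b) Apart from the simple eigenvalue 1, the spectrum of $W$ lies in $[-1/4,\,1-cr^2]$.*

*(c) $(W^t)_{ii}\le C/(nt)$ for $3\le t\le2r^{-2}$, and $F_i(s)\le C(s+r^2)/n$ for $0\le s\le1/2$.*

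*(d) For each fixed $\epsilon>0$ there is $K_\epsilon$, depending only on $\epsilon$, such that*
$$\Big|\frac{nF(s)}{2s}-1\Big|\le\epsilon\quad\Big(K_\epsilon r^2\le s\le \frac1{K_\epsilon}\Big),\qquad \Big|\frac{ntq_t}2-1\Big|\le\epsilon\quad\Big(K_\epsilon\le t\le \frac{1}{K_\epsilon r^2}\Big).$$
*For each fixed $t\ge2$ we also have $q_t\ge c^t/n$, with $c$ absolute.*

*Proof.* Fix a small $\eta>0$ and divide the torus into $m^2$ square cells, with $m=\lceil1/(\eta r)\rceil$. Each cell contains $(1+o(1))\bar n$ nodes, where $\bar n=N/m^2$. This follows by counting for the grid and by Chernoff's bound for the random deployment. All degrees are equal in the first case, and are $n+O(\sqrt{n\log N})$ in the second. As $\eta$ is arbitrary, (a) follows.

*Eigenvalues.* Give node $i$ the mass $\pi_i=1+o(1)$, equal to $\bar n$ divided by the population of its cell. Let
$$\mathcal E(u)=\tfrac12\sum_{i,l}W_{il}(u_i-u_l)^2 .$$
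Define $\mathcal E_\pm$ in the same way, with weight $\pi_i\pi_l/n$ when the two cell centers are within $(1\pm2\eta)r$, and weight zero otherwise. Then
$$(1-o(1))\mathcal E_-\le\mathcal E\le(1+o(1))\mathcal E_+ .$$
By the min-max principle, the same comparison holds between the ordered eigenvalues of $I-W$ and those of $\mathcal E_\pm$ relative to $\sum_i\pi_iu_i^2$.

The latter are explicit. Vectors with zero mean in every cell have eigenvalue $1+O(\eta)$. The cellwise constant Fourier vector of frequency $\ell\in\mathbb Z^2\cap(-m/2,m/2]^2$ has eigenvalue
$$\lambda_\pm(\ell)=\frac{\bar n}n\sum_{z\in\mathbb Z^2/m,\ |z|\le(1\pm2\eta)r}\big(1-\cos2\pi\ell^Tz\big).$$
Taylor expansion gives
$$\lambda_\pm(\ell)=\big(1+O(\eta+r^2|\ell|^2)\big)\,\pi^2r^2|\ell|^2/2. \tag{B.1}$$
Moreover, uniformly in $\ell$,
$$\lambda_\pm(\ell)=1-\frac{J_1(2\pi r|\ell|)}{\pi r|\ell|}+O(\eta), \tag{B.2}$$
where $J_1$ is the Bessel function.

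To see (B.2), note that the union of the cells in the sum differs from a disc by a relative area $O(\eta)$. Its Fourier transform is the exponential sum times the transform of one cell. After normalization, this last factor is at least $4/\pi^2$ and equals $1+O(\eta r|\ell|)$, while the transform of the disc is $O(1/(r|\ell|))$.

For $z>0$, the function $2J_1(z)/z$ lies in $(-1/7,1)$, and it tends to zero at infinity. Thus (B.1)–(B.2) give (b). They also show that $\mathcal E_-$ has at most $CsN/n$ eigenvalues up to $s$, for $r^2\le s\le1/2$. Counting lattice points in (B.1), with $\eta$ small, gives the estimate of $F$ in (d).

*Diagonal bounds.* We use Nash's argument, as in [15]. Normalized Fourier vectors have entries of modulus $N^{-1/2}$. Splitting the spectrum of $\mathcal E_-$ at $s$ therefore gives
$$\|u\|_2^2\le C\mathcal E(u)/s+Cs\|u\|_1^2/n,\qquad r^2\le s\le1/2. \tag{B.3}$$
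Separating the diagonal of $W$ and using (a) shows that all entries of $W^t$, $t\ge3$, are at most $C/n$.

Apply (B.3) to the $i$th column $u$ of $W^t$, for $t\ge2$, and put $b_t=\|u\|_2^2=(W^{2t})_{ii}$. By (b), $b_t-b_{t+1}\ge\frac34\mathcal E(u)$. Take $s$ to be a small multiple of $nb_t$. This gives $b_t-b_{t+1}\ge cnb_t^2$ unless $b_t\le Cr^2/n$. Hence $b_t\le C/(nt)$ for $2\le t\le r^{-2}$. Part (c) follows from $(W^{2t+1})_{ii}\le b_t$ and $F_i(s)\le16b_{\lfloor1/s\rfloor}$.

*Traces.* For $t\ge4$, eigenvalues below $1/2$ contribute at most $2^{4-t}q_4$ to $q_t$ in absolute value. The others contribute $\int_{[0,1/2]}(1-s)^t\,dF(s)$. Integrating by parts and using the bounds on $F$ gives the estimate of $q_t$ in (d). Finally, each node belongs to a clique of at least $cn$ nodes. Counting closed walks in this clique gives $q_t\ge c^t/n$. ∎

From now on we condition on a network with these properties.

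## Appendix C. Sampling estimates

Assume (6), and put $e_t=\phi_t-\chi_t$. Let
$$\xi_{i,t}=f(Z_i,\chi_{t-1})-g(\chi_{t-1}),$$
and let $B_t$ be block diagonal with the centered blocks $Df(Z_i,\chi_{t-1})-Dg(\chi_{t-1})$. Write $\xi$ and $\xi_t$ for the arrays $(\xi_i)$ and $(\xi_{i,t})$.

On compact subsets of $\mathcal D$, the function $f$ and its first two derivatives are bounded by $C(1+\|Z\|)^6$. With probability tending to one they are therefore $\lesssim1$ at all nodes. As long as $\|e_{t-1}\|_\infty$ is small, Taylor's formula and (6) give
$$f_t-g(\chi_{t-1})=(I-A)e_{t-1}+\xi+\varrho_t,\qquad \varrho_t=(\xi_t-\xi)+B_te_{t-1}+\upsilon_t, \tag{C.1}$$
together with
$$\begin{gathered}|\upsilon_{i,t}|\le C\Pi_t|e_{i,t-1}|+\mathcal L|e_{i,t-1}|^2,\\ |\xi_{i,t}-\xi_i|\lesssim\Pi_t,\qquad |f_{i,t}-g(\chi_{t-1})-\xi_{i,t}|\lesssim|e_{i,t-1}|.\end{gathered} \tag{C.2}$$
We used $\Pi_{t-1}\le\Pi_t/(1-\mu)$.

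We need Rio's inequality [16]: for martingale differences $X_l$ and $q\ge2$,
$$\Big\|\sum_lX_l\Big\|_{L^q}^2\le(q-1)\sum_l\|X_l\|_{L^q}^2 .$$
Take $q=\log N$ and apply Markov's inequality. A linear form in our independent centered variables is then $\lesssim$ the Euclidean norm of its coefficients, simultaneously for any polynomial number of forms. Applying the inequality twice gives the same for bilinear forms without diagonal terms.

In particular $\|e_1\|_\infty\lesssim n^{-1/2}$ for all three starts. With probability tending to one, the following also hold for all $t\le N$.

- **(P1)** $|(H\xi)_i|\lesssim(H^2)_{ii}^{1/2}$ for every $H$ in a given family of polynomially many deterministic symmetric matrices.
- **(P2)** $\|W(\xi_t-\xi)\|_\infty\lesssim n^{-1/2}\Pi_t$.
- **(P3)** $WB_tW$ has norm $\lesssim n^{-1/2}$ on both $\ell^\infty$ and $\ell^2$.
- **(P4)** The array $\bar m_t=\mathbb E[WB_tW\xi]$ satisfies $\|\bar m_t\|_\infty\lesssim n^{-1/2}$ and $\|WB_tW\xi-\bar m_t\|_\infty\lesssim1/n$.

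The first two are immediate. For (P3), block $(i,l)$ is $\lesssim(\sum_jW_{ij}^2W_{jl}^2)^{1/2}$. This is $\lesssim n^{-3/2}$ for $i\ne l$ and $\lesssim1/n$ for $i=l$. Each row and column has $O(n)$ nonzero blocks, so Schur's test applies.

For (P4), the coefficients $W_{ij}W_{jl}$, indexed by $(j,l)$, have Euclidean norm $\lesssim1/n$. Only the terms with $j=l$ have nonzero mean. They are independent, and $\sum_jW_{ij}W_{jj}\lesssim n^{-1/2}$.

We also need a law of large numbers over the nodes. Let the $b_i$ be deterministic, let the $H_j$ be polynomials in $W$ of bounded spectral norm, and put
$$X_i=b_i+\sum_j(H_j\varepsilon_{\cdot j})_i\,v_j,\qquad \Sigma=\frac1N\sum_ib_ib_i^T+\sum_j\frac{\operatorname{tr}H_j^2}N\,v_jv_j^T. \tag{C.3}$$
The matrix $N^{-1}\sum_iX_iX_i^T$ has mean $\Sigma$. A bilinear form in the $\varepsilon_{ij}$ has variance at most $C$ times the squared Frobenius norm of its matrix. Treating the linear cross terms in the same way, each entry has variance $O(\operatorname{tr}\Sigma/N)$. Consequently
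$$\frac1N\sum_iX_iX_i^T=\Sigma+o_P(\operatorname{tr}\Sigma)\qquad\text{if }N\operatorname{tr}\Sigma\to\infty. \tag{C.4}$$

## Appendix D. Proofs of Theorems 1 and 2

For an arbitrary network-independent stepsize sequence, define
$$\omega_{k,t}(\kappa)=\kappa\alpha_t\prod_{l=t+1}^k(1-\kappa\alpha_l),\qquad H_k(\kappa)=\sum_{t=2}^k\omega_{k,t}(\kappa)W^{k-t+1},$$
$$Q_k(\kappa,\tau)=\sum_{t,t'=2}^k\frac{\omega_{k,t}(\kappa)\,\omega_{k,t'}(\kappa)}{2k+2-t-t'+\tau},\qquad S_k^2=\frac{Q_k(\mu,0)}n .$$
For $k\ge2$ we have $c\alpha_k\le\sqrt n\,S_k\le1$.

Set $\nu=\mu$ if $\sum_{t\le k}\alpha_t=O(\log k)$, and $\nu=\mu/2$ otherwise. Put
$$\bar S_k=\Pi_k(\nu)\max_{t\le k}\frac{S_t}{\Pi_t(\nu)},\qquad \Delta_k=\Pi_k(\nu)+\bar S_k .$$

**Lemma 3.** *Suppose that (6) holds and $k\le r^{-2}$. With probability tending to one, DA-DEM satisfies, uniformly in $i$,*
$$\hat\theta_{i,k}-\theta=b_{i,k}+\sum_j\big(H_k(\mu_j)\varepsilon_{\cdot j}\big)_i\,v_j+O(n^{-1/3}\Delta_k), \tag{D.1}$$
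*where the $b_{i,k}$ are deterministic and*
$$|b_{i,k}-(g_2(\chi_k)-\theta)|\lesssim n^{-1/2}\sum_{t=3}^k\alpha_t\alpha_{t-1}\frac{\Pi_k}{\Pi_t}\lesssim\bar S_k. \tag{D.2}$$

*Proof.* Suppose that $z_t\ge0$ and that $z_t/\Pi_t(\nu)$ is nondecreasing. Then $z_{t-1}\le Cz_t$, and the choice of $\nu$ gives
$$\sum_{t=2}^k\alpha_t\frac{\Pi_k}{\Pi_t}z_t\le z_k\sum_{t=2}^k\alpha_t\prod_{l=t+1}^k\big(1-(\mu-\nu)\alpha_l\big)\lesssim z_k. \tag{D.3}$$
This applies to $\bar S_t$ and to $\Delta_t$. Since $\alpha_{t-1}/\sqrt n\le CS_{t-1}$, it gives the second inequality in (D.2).

Starting from $u_1=0$ and $d_1=d_2=0$, define the arrays
$$u_t=W[(I-\alpha_tA)u_{t-1}+\alpha_t\xi],\qquad d_t=W(I-\alpha_tA)d_{t-1}+\alpha_t\alpha_{t-1}\bar m_t .$$
The operator $W(I-\alpha_tA)$ has $\ell^\infty$ norm at most $1-\mu\alpha_t$. By (P4), $\|d_k\|_\infty$ is $\lesssim$ the middle term of (D.2).

In an eigendirection of $A$ with eigenvalue $\kappa$, we have $u_t=\kappa^{-1}H_t(\kappa)\xi$. Also $\omega_{t,l}(\kappa)/\kappa\le\omega_{t,l}(\mu)/\mu$. Thus (P1) and Lemma 2 give $\|u_t\|_\infty\lesssim S_t$.

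Put $\zeta_t=e_t-u_t-d_t$. Directly, $\|\zeta_1\|_\infty+\|\zeta_2\|_\infty\lesssim n^{-1/2}$. For $t\ge3$, (C.1) gives
$$\zeta_t=W(I-\alpha_tA)\zeta_{t-1}+\alpha_t(W\varrho_t-\alpha_{t-1}\bar m_t).$$

Assume inductively that $\|\zeta_l\|_\infty\le n^{-1/4}\Delta_l$ for $l<k$. Since $\bar S_l\le n^{-1/2}$ and $\Delta_l\le2$, the errors $e_l$ are uniformly small, and
$$\|e_l\|_\infty\lesssim\Delta_l,\qquad \|e_l\|_\infty^2\lesssim n^{-1/2}\Delta_l .$$
For $3\le t\le k$, (7) and (C.2) show that $e_{t-1}=W(\alpha_{t-1}\xi+z)$ with $\|z\|_\infty\lesssim\Pi_t+\|e_{t-2}\|_\infty$. By (P3) and (P4),
$$\|WB_te_{t-1}-\alpha_{t-1}\bar m_t\|_\infty\lesssim\alpha_{t-1}/n+n^{-1/2}\Delta_t\lesssim n^{-1/2}\Delta_t .$$
Bounding the other terms of $\varrho_t$ by (P2) and (C.2), we obtain
$$\|\zeta_t\|_\infty\le(1-\mu\alpha_t)(1+C\alpha_t\Pi_t)\|\zeta_{t-1}\|_\infty+\mathcal Ln^{-1/2}\alpha_t\Delta_t .$$
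Now $\sum_t\alpha_t\Pi_t\le1/\mu$. Iterating and using (D.3) gives $\|\zeta_k\|_\infty\lesssim n^{-1/2}\Delta_k$. This closes the induction when $c_*$ is large.

Finally,
$$g_2(\phi_{i,k})=g_2(\chi_k)+D_2e_{i,k}+O(\Pi_k|e_{i,k}|+|e_{i,k}|^2).$$
Take $b_{i,k}=g_2(\chi_k)-\theta+D_2d_{i,k}$, and evaluate $D_2u_k$ by Lemma 1(b). ∎

Below, $\Sigma$ is the matrix (C.3) for the expansion (D.1), and
$$V_j=\frac1N\operatorname{tr}H_k(\mu_j)^2=\sum_{t,t'}\omega_{k,t}(\mu_j)\,\omega_{k,t'}(\mu_j)\,q_{2k+2-t-t'}. \tag{D.4}$$

### D.1. Proof of Theorem 1

For the stepsize (8) we have $\nu=\mu$ and $\Pi_k\asymp k^{-\rho\mu}$. With $\beta=\rho\mu_j$,
$$k\,\omega_{k,t}(\mu_j)\le C(t/k)^{\beta-1},\qquad k\,\omega_{k,\lceil uk\rceil}(\mu_j)\to\beta u^{\beta-1}\quad(0<u\le1).$$
The kernel in (11) is integrable. Hence $S_t\le C(nt)^{-1/2}$ and $\bar S_k\le Cn^{-1/2}(k^{-1/2}+\Pi_k)$.

In (D.4), the term with $t=t'=k$ is $\lesssim1/(nk^2)$. For the remaining terms, Lemma 2(c)–(d) and dominated convergence apply. They give $nkV_j\to C_D(\rho\mu_j)$.

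Suppose that $\rho\mu>1/2$. The middle term in (D.2) is $\lesssim n^{-1/2}(\Pi_k+1/k)$. Because $n$ and $\mathcal L$ are $k^{o(1)}$, both $b_{i,k}$ and the remainder in (D.1) are $o((nk)^{-1/2})$. Since $N/(nk)\to\infty$, (C.4) proves (a).

In case (b), $\bar S_k\le Cn^{-1/2}\Pi_k$. Thus $\hat\theta_{i,k}=g_2(\chi_k)+o(\Pi_k)$ uniformly in $i$, and Lemma 1(c) completes the proof. ∎

### D.2. Proof of Theorem 2

By Lemma 2(d), there is $\tau$, depending only on $\epsilon$, such that
$$q_t\ge\frac{2(1-\epsilon/2)}{n(t+\tau)},\qquad 2\le t\le2k .$$
Define three sequences that do not depend on the network:
$$U_k=\frac{2k}{L+2}\sum_jQ_k(\mu_j,\tau),\qquad Y_k=\frac1{k\,\Pi_k(\nu)^2},\qquad \Xi_k=U_kY_k .$$
Then
$$\frac{nk}{L+2}\sum_jV_j\ge(1-\epsilon/2)U_k,\qquad U_k\asymp nkS_k^2,\qquad \Xi_k\asymp\frac{nS_k^2}{\Pi_k(\nu)^2}. \tag{D.5}$$
Call $k$ a *record* of a sequence if its $k$th term is at least as large as all earlier terms. Records of $Y$ will force a large variance, and records of $\Xi$ will make the remainder in (D.1) negligible.

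*Case 1: $Y$ is unbounded.* At a record $k$ of $Y$, we have $\Pi_k(\nu)/\Pi_t(\nu)\le(t/k)^{1/2}$ for all $t\le k$. Bernoulli's inequality gives $1-\mu_j\alpha\le(1-\nu\alpha)^{\mu_j/\mu}$. Therefore
$$\Pi_k(\mu_j)/\Pi_t(\mu_j)\le(t/k)^{\beta_j},\qquad \beta_j=\mu_j/(2\mu).$$
The left side is the distribution function of a random index $\vartheta\in\{1,\dots,k\}$, whose mass at $t\ge2$ is $\omega_{k,t}(\mu_j)$. So $\vartheta/k$ stochastically dominates the law with distribution function $u^{\beta_j}$.

Let $\vartheta'$ be an independent copy of $\vartheta$. The kernel $2k/(2k+2+\tau-\vartheta-\vartheta')$ increases in both indices. It is at most 2 when either index equals 1, an event of probability at most $2k^{-\beta_j}$. Monotone convergence now gives
$$\liminf U_k\ge C^\star\quad\text{along the records of }Y. \tag{D.6}$$

If $\nu=\mu$, select all records of $Y$. If $\nu=\mu/2$, then $Y_k/k$ is unbounded, and we select its records. These are also records of $Y$, and they satisfy $Y_k\ge k$.

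For each selected $k$, let $k'$ maximize $\Xi$ on $\{1,\dots,k\}$, and let $\mathcal K$ be the set of these $k'$. This set is infinite, because $\Xi_k\to\infty$ along the selected times. Moreover
$$U_{k'}=\Xi_{k'}/Y_{k'}\ge\Xi_k/Y_k=U_k,$$
so (D.6) holds along $\mathcal K$. Each $k'$ is a record of $\Xi$, so $\bar S_{k'}\le CS_{k'}$. If $\nu=\mu/2$, then also $\Xi_{k'}\ge ck'$. In that case (D.5) and Assumption 1 give $\Pi_{k'}(\nu)=o(S_{k'})$.

*Case 2: $Y$ is bounded.* Then $\nu=\mu$ and $\Pi_k\ge ck^{-1/2}$. Let $\mathcal K$ be the set of records of $\Xi$ if $\Xi$ is unbounded, and the set of all positive integers otherwise.

*Conclusion.* In both cases, for $k\in\mathcal K$,
$$\bar S_k\le C(S_k+n^{-1/2}\Pi_k),\qquad \Delta_k\le C(S_k+\Pi_k).$$
By (D.5), $\operatorname{tr}\Sigma\ge cS_k^2$. By Lemma 1(c) and (D.2), $|b_{i,k}|\ge c\Pi_k-\mathcal LS_k$. Together these give
$$S_k+\Pi_k\lesssim(\operatorname{tr}\Sigma)^{1/2}.$$
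The remainder in (D.1) is therefore $o((\operatorname{tr}\Sigma)^{1/2})$.

In Case 1, (D.5) and (D.6) give
$$\frac{nk\operatorname{tr}(\mathcal I\Sigma)}{L+2}\ge(1-\epsilon/2)C^\star-o(1).$$
In Case 2, $\operatorname{tr}\Sigma\ge1/(\mathcal Lk)$, so the left side tends to infinity. In either case $N\operatorname{tr}\Sigma\to\infty$, and (C.4) proves the theorem. ∎

## Appendix E. Proof of Theorem 3

The recursion (9) is not a convex combination, so the maximum-norm contraction of Appendix D is unavailable. We use instead the Euclidean norm over a disc of radius $kr$. The expected squared error per node is inversely proportional to the population of this disc. The norm therefore stays nearly bounded, which suffices to control the nonlinear terms.

### E.1. The scalar recursion

Fix $\beta\in(1,\rho]$ and $1<b<\min\{2,(1+\beta)/2\}$. For $\lambda=1-s\in[-1/4,1]$, consider
$$c_k\eta_k=\lambda\big[(c_k-\beta)\eta_{k-1}+\rho\varrho_k\big]-s\sum_{l=2}^{k-1}c_l\eta_l,\qquad k\ge2,\quad \eta_1=0. \tag{E.1}$$
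Its solution is $\eta_k=\sum_{t=2}^kK_{k,t}(\lambda)\,\lambda\varrho_t$, where $K_{k,t}$ is a polynomial of degree at most $k-t$ and $K_{t,t}=\rho/c_t$. Let $\Psi_k^\beta(\lambda)$ be the solution for the constant input $\varrho_t=\beta/\rho$.

**Lemma 4.** *Uniformly in $\lambda\in[-1/4,1]$, the following hold.*

*(a) $|K_{k,t}(\lambda)|\le Ct^{b-1}k^{-b}$.*

*(b) $\Psi_k^\beta(\lambda)^2\le C(1+k^2s)^{-b}$ if $\lambda\ge1/2$, and $|\Psi_k^\beta(\lambda)|\le C|\lambda|e^{-ck}$ if $\lambda\le1/2$.*

*Moreover:*

*(c) Locally uniformly in $z\ge0$,*
$$\Psi_k^\beta(1-z^2/k^2)\to\mathcal J_\beta(z):=\Gamma(1+\beta/2)\,(2/z)^{\beta/2}J_{\beta/2}(z).$$

*Proof.* Where two consecutive inputs agree, differencing (E.1) gives
$$\eta_k=\lambda\big[(1+\gamma_k)\eta_{k-1}-\gamma_k\eta_{k-2}\big],\qquad \gamma_k=1-(1+\beta)/c_k. \tag{E.2}$$
This holds for $K_{k,t}$ when $k\ge t+2$, and for $\Psi_k^\beta$ when $k\ge3$.

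*The range $\lambda\le1/2$.* The roots of the limiting characteristic polynomial $z^2-2\lambda z+\lambda$ have modulus at most $0.81$. By compactness, a fixed power of the limiting companion matrix has norm at most $1/4$ throughout this range. Since $\gamma_k\to1$, solutions of (E.2) decay geometrically, uniformly in $\lambda$ and in the starting time. We have $|K_{t,t}|+|K_{t+1,t}|\le C/t$ and $\Psi_2^\beta=\lambda\beta/c_2$. This proves (a) and (b) in this range.

*The range $s\le1/2$, early times.* Let $\eta_k=K_{k,t}$ and $m_k=\max_{t\le l\le k}c_l^b|\eta_l|$. We have
$$0\le1-\beta/c_k\le(c_{k-1}/c_k)^b,\qquad \sum_{l<k}c_l^{1-b}\le Cc_k^{2-b}.$$
Thus (E.1) gives $m_k\le(1+Csk)m_{k-1}$ for $k>t$. Together with the direct bound on $K_{t+1,t}$, this proves (a) for
$$k\le k_0:=\max\big\{t+1,\ \lceil12(1+\beta)/\sqrt s\,\rceil\big\},$$
where $k_0=\infty$ if $s=0$.

Equation (E.1) can also be written as
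$$c_k(\eta_k-\eta_{k-1})=\lambda(\rho\varrho_k-\beta\eta_{k-1})-sc_k\eta_{k-1}-s\sum_{l<k}c_l\eta_l. \tag{E.3}$$
If $k_0=t+1$, the sum at time $k_0$ has one nonzero term. Otherwise $k_0\asymp s^{-1/2}$. In both cases,
$$|\eta_{k_0}-\eta_{k_0-1}|\le C\sqrt s\,t^{b-1}k_0^{-b}. \tag{E.4}$$

*The range $s\le1/2$, late times.* We use the Turán-type quadratic form
$$\begin{aligned}E_k(\eta,\eta')&=\eta^2-\lambda(1+\gamma_k)\eta\eta'+\lambda\gamma_k\eta'^2\\ &=(\eta-\eta')^2+\big(2s+\lambda(1+\beta)/c_k\big)(\eta-\eta')\eta'+s\eta'^2 .\end{aligned}$$
For $k\ge k_0$, the cross coefficient in the second line is at most $\frac32\sqrt s$. Hence $E_k$ lies between $1/4$ and $7/4$ times $(\eta-\eta')^2+s\eta'^2$. It follows that $E_{k+1}\le(1+Ck^{-2}s^{-1/2})E_k$, and these factors have a bounded product over $k\ge k_0$.

Substituting (E.2) gives the identity
$$E_k(\eta_k,\eta_{k-1})=\lambda\gamma_kE_k(\eta_{k-1},\eta_{k-2}).$$
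Since $\prod_{l=k_0+1}^k\gamma_l\le C(k_0/k)^{1+\beta}$, we obtain
$$|\eta_k|\le C(k_0/k)^{(1+\beta)/2}\big(|\eta_{k_0-1}|+s^{-1/2}|\eta_{k_0}-\eta_{k_0-1}|\big). \tag{E.5}$$
With (E.4), this proves (a).

Summing (a) over $t$ gives $|\Psi_k^\beta|\le C$. Then (E.3) gives
$$|\Psi_k^\beta-\Psi_{k-1}^\beta|\le C(1/k+sk). \tag{E.6}$$
Applying (E.5) with $k_0=\lceil12(1+\beta)/\sqrt s\,\rceil$ proves (b).

*The limit.* Let $k^2s\to z^2$. By (E.6), the functions $\tau\mapsto\Psi^\beta_{\lceil\tau k\rceil}(1-s)$ are bounded and asymptotically equicontinuous on compact subsets of $(0,1]$. By (E.3), every limit point satisfies
$$\tau\eta'(\tau)=\beta(1-\eta(\tau))-z^2\int_0^\tau u\,\eta(u)\,du .$$
Differentiating gives $\tau\eta''+(1+\beta)\eta'+z^2\tau\eta=0$. The bounded solutions of this equation are the multiples of $\mathcal J_\beta(z\tau)$. Letting $\tau\to0$ in the integral equation shows that the multiple is one. ∎

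### E.2. The nonlinear remainder

Fix $1<b<\min\{2,(1+\rho\mu)/2\}$, so that $b<\rho\mu$. Recall that $\Pi_t\asymp t^{-\rho\mu}$. By (10) and (C.1),
$$c_ke_k=W\big[(c_kI-\rho A)e_{k-1}+\rho(\xi+\varrho_k)\big]-(I-W)\sum_{l=2}^{k-1}c_le_l .$$
In an eigendirection of $A$ with eigenvalue $\kappa$, this is (E.1) with $\beta=\rho\kappa\in(1,\rho]$ and with $W$ in place of $\lambda$. The initial error $e_1$ acts as an extra input at time 2. Thus $e_k=u_k+\zeta_k$, where in each eigendirection
$$u_k=\kappa^{-1}\Psi_k^{\rho\kappa}(W)\xi,\qquad \zeta_k=\sum_{t=2}^kK_{k,t}(W)W\varrho_t+K_{k,2}(W)W(c_2/\rho-\kappa)e_1. \tag{E.7}$$
We set $u_1=0$ and $\zeta_1=e_1$.

Let $\|z\|_{(t)}$ be the supremum of $(\sum_i|z_i|^2)^{1/2}$, the sum being over the nodes in a disc of radius $tr$. For $k\ge t$, a disc of radius $kr$ is covered by $C(k/t)^2$ discs of radius $tr$. Hence $\|z\|_{(k)}\le C(k/t)\|z\|_{(t)}$.

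It follows that an operator linking only nodes at most $2k$ hops apart has $\|\cdot\|_{(k)}$-norm at most $C$ times its spectral norm. Lemma 4(a) therefore gives
$$\|K_{k,t}(W)z\|_{(k)}\le Ct^{b-2}k^{1-b}\|z\|_{(t)}. \tag{E.8}$$

Integrating Lemma 4(b) against $F_i$, and using $b>1$, gives
$$\big(\Psi_t^\beta(W)^2\big)_{ii}\le\frac C{nt^2}+\frac CN+\frac{\mathcal Le^{-ct}}n. \tag{E.9}$$
A disc of radius $tr$ contains at most $\min\{N,Cnt^2\}$ nodes. So (P1) yields $\|u_t\|_{(t)}\lesssim1$ for all $t\le N$.

We prove by induction that, for $l\le N$,
$$\|\zeta_l\|_{(l)}\le n^{1/8},\qquad \|e_l\|_\infty\le n^{-1/3}. \tag{E.10}$$
For $l=1,2$, we have directly $\|e_l\|_\infty\lesssim n^{-1/2}$, and hence $\|e_l\|_{(l)}+\|\zeta_l\|_{(l)}\lesssim1$.

Suppose that (E.10) holds for $l<k$. For $3\le l\le k$, (9) and (C.2) give $e_l=Wz_l$, where
$$z_l=\alpha_l(\xi_l-\xi_{l-1})+z_l',\qquad |z'_{i,l}|\lesssim|e_{i,l-1}|+|e_{i,l-2}| .$$
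Thus $\|z'_l\|_{(l)}\lesssim n^{1/8}$ and $\|z_l\|_{(l)}\lesssim n^{1/8}+\sqrt n\,l\,\Pi_l$. The rows of $W$ have Euclidean norm $\lesssim n^{-1/2}$. The Cauchy–Schwarz inequality and (P2) give $\|e_l\|_\infty\lesssim n^{-3/8}$. This is the second half of (E.10) at time $k$.

For $2\le t\le k$, the three parts of $\varrho_t$ satisfy
$$\begin{aligned}\|W(\xi_t-\xi)\|_{(t)}&\lesssim t\Pi_t,\\ \|WB_te_{t-1}\|_{(t)}&\lesssim t\Pi_t+n^{-3/8},\\ \|W\upsilon_t\|_{(t)}&\le C\Pi_t\|\zeta_{t-1}\|_{(t-1)}+\mathcal L(\Pi_t+n^{-1/5}).\end{aligned}$$
The first line is (P2). The second follows from (P3) applied to $z_{t-1}$ when $t\ge4$, and from the initial bounds when $t=2,3$. The third follows from (C.2) and (E.10).

Insert these bounds in (E.7) and use (E.8). Since $\sum_tt^{b-1-\rho\mu}<\infty$, the quantities $\mathsf a_k=k^{b-1}\|\zeta_k\|_{(k)}$ satisfy
$$\mathsf a_k\le C\sum_{t=2}^k\frac{\Pi_t}t\,\mathsf a_{t-1}+\mathcal L\big(1+n^{-1/5}k^{b-1}\big).$$
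The same inequality holds at all earlier times, and $\sum_t\Pi_t/t<\infty$. Gronwall's inequality gives
$$\|\zeta_k\|_{(k)}\lesssim k^{1-b}+n^{-1/5}. \tag{E.11}$$
This closes the induction.

Now let $k$ satisfy Assumption 1. Expand $g_2$ at $\chi_\star$ and use Lemma 1(b):
$$\hat\theta_{i,k}-\theta=\sum_j\big(\Psi_k^{\rho\mu_j}(W)\varepsilon_{\cdot j}\big)_i\,v_j+O\big(\Pi_k+|\zeta_{i,k}|+|e_{i,k}|^2\big). \tag{E.12}$$
The $\|\cdot\|_{(k)}$-norm of the remainder is $\lesssim\sqrt n\,k^{1-\rho\mu}+k^{1-b}+n^{-1/5}$, and so tends to zero. The torus is covered by $C(1+(kr)^{-2})$ discs of radius $kr$. The mean square of the remainder over the nodes is therefore $o(1/\min\{nk^2,N\})$.

### E.3. The error of the linear term

The general bound in Theorem 3 follows from (E.9), (E.12) and Markov's inequality.

Suppose that $kr\to0$. By Lemma 2, $nk^2F(z^2/k^2)\to2z^2$ for $z>0$, and this quantity is at most $C(1+z^2)$ for $z^2\le k^2/2$. Lemma 4(b) controls the tail, and Lemma 4(c) then gives
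$$\frac{nk^2}N\operatorname{tr}\Psi_k^\beta(W)^2\to4\int_0^\infty z\,\mathcal J_\beta(z)^2\,dz=\frac{2\beta^2}{\beta-1}.$$
To evaluate the integral, put $\nu'=\beta/2$. The Bessel recurrences give
$$\frac d{dz}\Big[z^{2-2\nu'}\big(J_{\nu'-1}^2+J_{\nu'}^2\big)\Big]=-(4\nu'-2)\,z^{1-2\nu'}J_{\nu'}^2 .$$
The bracket equals $4^{1-\nu'}/\Gamma(\nu')^2$ at zero and vanishes at infinity. Since $N/(nk^2)\to\infty$, (C.4) and (E.12) prove (a).

Suppose instead that $kr\to\infty$. From (E.1), $\Psi_k^{\rho\mu_j}(1)=1-\Pi_k(\mu_j)\to1$. Lemma 2(b)–(c) and Lemma 4(b) give
$$\operatorname{tr}\Big(\Psi_k^{\rho\mu_j}(W)-\frac1N\mathbf 1\mathbf 1^T\Big)^2\le\Pi_k^2+C(kr)^{-2b}+\mathcal Lr^{-2}e^{-ck}\to0 .$$
Replacing each filter in (E.12) by $N^{-1}\mathbf 1\mathbf 1^T$ thus changes the estimates by $o_P(1/N)$ in mean square over the nodes. This proves (b). ∎
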